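# Averaging Rollouts Has an Exponential Cost for Underactuated Linear Systems with Nondegenerate Gaussian Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system with multiplicative noise can be identified from the sample means and second moments of many rollouts. We determine the cost of this averaging when the inputs are open-loop and the state noise has an isotropic Gaussian component of relative strength $\delta$. Consider any such system, stable or not, with $n$ states, $m$ inputs and rollouts of polynomial length. Under every input design, regular averaging estimators of the noise covariance have asymptotic variance at least $2^{\delta n/(10m)}$, up to polynomial factors. For contractive systems whose state size is bounded above and below, we also bound the finite-sample error of all averaging estimators. Up to polynomial and logarithmic factors, the averages of exponentially many rollouts are no more useful than one rollout. Least squares on individual transitions has no such cost. A ring network shows that the order $\delta n/m$ of the exponent is optimal.

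## I. Introduction

Random gains, lossy links and fluctuating couplings lead to linear models in which the noise multiplies the state. Controller design then requires the noise covariance as well as the nominal matrices. Xing, Gravell, He, Johansson and Summers [1] estimate both from $n_r$ independent rollouts of length $\ell$. Their multiple-trajectory averaging least-squares (MALS) algorithm fits the moment dynamics to the sample mean and second moment at each time. They prove consistency as $n_r\to\infty$ without assuming stability, and name convergence rates and optimal input design as further directions.

The journal version [2] shortens the rollouts and gives finite-sample upper bounds for bounded systems. Di and Lamperski [3] and Coppens and Patrinos [4] regress on individual transitions, and [4] compares this numerically with averaging. Liu and Wang [5] treat a single trajectory in continuous time. We know of no earlier lower bound for averaging in this model.

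The first question is how well the moments can be excited. Controllability Gramians are exponentially ill-conditioned when a system has few inputs and many uniformly stable modes [6], and we adapt the dimension count behind that fact. Tsiamis and Pappas [7] construct additive-noise systems that need exponentially many samples under bounded inputs. These results rely on stable modes or on specially chosen systems. We show that multiplicative noise itself forces ill-conditioning, for every nominal matrix and for inputs of any size.

The second question is whether a better estimator can overcome poor excitation. Conditioning does not settle this, because the fluctuations of the averages also carry information. For example, they identify a stationary Markov chain from aggregate counts [8]. A finite-sample lower bound must therefore control the entire law of the averages.

Our contributions assume open-loop inputs and a nondegenerate Gaussian component in the state noise.

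- Every system has moment directions whose relative excitation is exponentially small in $\delta n/m$ under all designs. Regular averaging estimators, including MALS, have correspondingly large asymptotic variance (Theorems 1 and 2).
- We prove a finite-sample lower bound for all averaging estimators, in terms of two moment ratios of the experiment (Theorem 3). When these ratios are polynomially bounded, it separates averaged data exponentially from individual trajectories (Theorem 4).
- MALS with the input design of [1] attains an exponent of order $\delta n/m$ on a ring network (Theorem 5).

Section II states the problem, Section III gives the bounds, Section IV treats the example, and Section V concludes.

***Notation.*** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and linear maps, with inner product $\langle\cdot,\cdot\rangle$. The nuclear norm is $\|\cdot\|_*$, and $\mathrm{sv}_p$ is the $p$-th largest singular value. We write $|\xi|_p=(\mathbb E\|\xi\|^p)^{1/p}$, and TV denotes total variation distance. The letter $C$ denotes absolute constants that may change from line to line.

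## II. Problem Formulation

As in [1], consider
$$x_{t+1}=(A+\bar A_t)x_t+(B+\bar B_t)u_t,\qquad 0\le t<\ell, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $n\ge5$ and $1\le m\le n$. The noises $\bar A_t$ and $\bar B_t$ are mutually independent, zero-mean i.i.d. sequences.

A *design* specifies the laws of $x_0,u_0,\dots,u_{\ell-1}$. These variables are independent of each other and of the noise. If the design is drawn at random, as in [1], our lower bounds hold conditionally on it. All variables have finite fourth moments.

**Assumption 1.** For some $\sigma>0$ and $a=\sigma^2/n$, we have $\bar A_t=\bar A_t'+\sqrt a\,G_t$, where $G_t$ has i.i.d. standard Gaussian entries and is independent of $\bar A_t'$.

This covers every Gaussian noise whose covariance $\Sigma_A=\operatorname{Cov}(\operatorname{vec}\bar A_t)$ is positive definite. Neither $\bar A_t'$ nor $\bar B_t$ need be Gaussian.

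Define two linear maps on symmetric matrices,
$$\tilde\Sigma_A(X)=\mathbb E\{\bar A_tX\bar A_t^\top\},\qquad \Phi(X)=AXA^\top+\tilde\Sigma_A(X).$$
The map $\tilde\Sigma_A$ is the identifiable part of $\Sigma_A$ found in [1], and $\tilde\Sigma_B$ is defined likewise. Let $\rho$ be the spectral radius of $\Phi$. Since $\Phi(I)\succeq\sigma^2I$, we have $\rho\ge\sigma^2$. Put
$$\delta=\frac{\sigma^2}{\rho}\in(0,1],\qquad \varepsilon=\min\Big\{1,\ \frac n\delta\,2^{-\lfloor\delta n/(20m)\rfloor}\Big\}. \tag{2}$$

Let $\mu_t,\nu_t$ be the means of $x_t,u_t$, and let $X_t,U_t$ be their second-moment matrices. Then
$$\begin{aligned}\mu_{t+1}&=A\mu_t+B\nu_t,\\ X_{t+1}&=\Phi(X_t)+BU_tB^\top+\tilde\Sigma_B(U_t)+A\mu_t(B\nu_t)^\top+B\nu_t(A\mu_t)^\top.\end{aligned} \tag{3}$$
The *averaged data* of $n_r$ independent rollouts are
$$\hat\mu_t=\frac1{n_r}\sum_kx_t^{(k)},\qquad \hat X_t=\frac1{n_r}\sum_kx_t^{(k)}x_t^{(k)\top},\qquad 0\le t\le\ell.$$
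An *averaging estimator* is any function of these data and the design. MALS is one: it fits the first line of (3) by least squares, substitutes the result in the second line, and fits that line in turn.

**Problem.** Determine how accurately averaging estimators can recover $A$ and $\tilde\Sigma_A$, and how much the design can help.

## III. Limits of Identification from Averaged Data

### A. Excitation of the Moments

**Theorem 1.** *Suppose that $\Sigma_A\succeq aI$, which holds under Assumption 1, and fix the law of $x_0$. There are a vector $v$ and a symmetric matrix $Q$ with $\|v\|=\|Q\|=1$ such that, for all input laws and all $t$,*
$$(v^\top\mu_t)^2\le\varepsilon\operatorname{tr}X_t,\qquad|\langle Q,X_t\rangle|\le\varepsilon\operatorname{tr}X_t.$$

*Proof.* See Appendix A.

**Remark 1.** The noise continually moves a share of the second moment into the direction $I$. Relative to this share, the effect of old inputs fades in most directions. The last $O(n/m)$ inputs reach too few directions to compensate.

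### B. Lower Bounds

Call an averaging estimator of $\tilde\Sigma_A$ *regular* if it has two properties:

1. It is a fixed function of the averaged data, differentiable at the true moments.
2. On exact moments it returns the correct value, both for the true system and after any sufficiently small change in the covariance of $G_t$.

MALS is regular under the full-rank conditions assumed for its consistency in [1].

**Theorem 2.** *Under Assumption 1, for every design and every regular estimator $\hat\Sigma$, the error $\sqrt{n_r}(\hat\Sigma-\tilde\Sigma_A)$ converges in law to a centered Gaussian $W$ with*
$$\mathbb E\|W\|^2\ \ge\ \frac{2\sigma^4}{n^2\ell\,\varepsilon^2}\ \ge\ \frac{\sigma^4\delta^2}{2n^4\ell}\,2^{\delta n/(10m)}.$$

*Proof.* See Appendix B.

To cover finite samples and all estimators, we use two moment ratios. Write $s_t=|x_t|_2$ and $q_t=|x_t|_4$. Times with $s_t=0$ form an initial segment and are omitted below. Let $\Pi_j$ be a product of $j$ independent copies of $A+\bar A_t$, with $\Pi_0=I$. Set
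$$\kappa_0=\sup_{\|e\|=1}\frac{|\Pi_1e|_4}{\sigma},\qquad \gamma_j=\sqrt a\sup_{\|e\|=1}|\Pi_{j-1}e|_4,$$
$$\kappa=\max\Big\{\kappa_0,\ \max_{t<\ell}\frac{q_{t+1}}{\sigma s_t}\Big\},\qquad \tau=\max\Big\{1,\ \max_{t\le\ell}\sum_{i<t}\frac{\gamma_{t-i}q_i}{q_t}\Big\}.$$
The number $\kappa\ge1$ controls kurtosis and one-step growth. The number $\tau$ measures memory, and Appendix C shows that $\tau\le\ell$ always.

**Theorem 3.** *Fix any system satisfying Assumption 1, any design and any $n_r\ge1$. For a suitable absolute constant $C$, let*
$$\eta=\frac{(n\kappa\tau)^{-C}}{\sqrt{\ell\log(2\ell)\,(1+\varepsilon n_r)}}.$$
*There are two alternative systems, whose parameters we mark by $\circ$, such that*

1. *the first has $A^\circ=A$ and $\|\tilde\Sigma_A^\circ-\tilde\Sigma_A\|\ge2\sigma^2\eta$;*
2. *the second has $\|A^\circ-A\|\ge2\sigma\eta$.*

*Each has the original $B$ and $\bar B_t$, satisfies Assumption 1 with $\sigma^2/2$, and has $\kappa^\circ\le6\kappa$. The law of its averaged data is within total variation $1/2$ of the original law.*

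*Consequently, every averaging estimator of $\tilde\Sigma_A$ has error at least $\sigma^2\eta$, with probability at least $1/4$, on the original system or the first alternative. The same holds for $A$, with error $\sigma\eta$ and the second alternative.*

*Proof.* See Appendix C.

**Corollary 1.** *Fix $\sigma,r,c\in(0,1)$. Suppose that Assumption 1 holds and that, for all unit $e$ and all $t$,*
$$|(A+\bar A_t)e|_4\le r,\qquad |x_0|_4\le1,\qquad |(B+\bar B_t)u_t|_4\le1,\qquad s_t\ge c.$$
*If $n_r\le2^{\sigma^2n/(20m)}$, then $\eta\ge c'n^{-C}/\sqrt{\ell\log(2\ell)}$, where $c'>0$ depends only on $\sigma,r,c$.*

*Proof.* We have $q_t\le1/(1-r)$ and $\gamma_j\le r^{j-1}$. Hence $\kappa\le1/(\sigma c(1-r))$ and $\tau\le1/(c(1-r)^2)$. Also $\rho\le r^2<1$, so $\delta\ge\sigma^2$ and $\varepsilon n_r\le2n/\sigma^2$. ∎

### C. Comparison with Individual Trajectories

A normalized variant of the regression in [4] shows that the loss comes from averaging. Let $u_t=0$ unless $3$ divides $t$. For each rollout and each $t<\ell$ with $t\equiv2\pmod3$, form the pair $(e_i,y_i)=(x_t,x_{t+1})/\|x_t\|$. Define
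$$\hat A=\arg\min_M\sum_i\|y_i-Me_i\|^2,\qquad\hat\Phi=\arg\min_\Psi\sum_i\|y_iy_i^\top-\Psi(e_ie_i^\top)\|^2,$$
where $\Psi$ ranges over linear maps. Put $\hat\Sigma(X)=\hat\Phi(X)-\hat AX\hat A^\top$.

**Theorem 4.** *Suppose that Assumption 1 holds, the design has the above form, $x_1\ne0$ almost surely, $\ell\ge3$, and $n_r\ell\ge(n\kappa_0)^C$. With probability at least $0.9$,*
$$\frac{\|\hat A-A\|}{\sigma}+\frac{\|\hat\Sigma-\tilde\Sigma_A\|}{\sigma^2}\le\frac{(n\kappa_0)^C}{\sqrt{n_r\ell}}.$$

*Proof.* See Appendix D.

**Remark 2.** Since $s_{t+1}\ge\sigma s_t$, inputs at every third step are compatible with Corollary 1. In that setting, one rollout gives error $\mathrm{poly}(n)/\sqrt\ell$. The averages of $2^{\sigma^2n/(20m)}$ rollouts improve on this bound by at most a factor $\mathrm{poly}(n)\sqrt{\log(2\ell)}$. For polynomial $\ell$, some inverse-polynomial accuracy therefore needs exponentially many averaged rollouts but only polynomially many individual ones. Longer rollouts do lower the error floor.

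## IV. A Network Example Attaining the Exponent

Let $n=mL$ and $0<\delta\le1/2$. Let $\Omega$ cyclically shift $L$ blocks of size $m$. The *ring system* is
$$A=(1-\delta)\Omega,\quad B=\begin{bmatrix}I_m\\0\end{bmatrix},\quad\bar A_t=\sqrt{\delta(1-\delta)/n}\;G_t,\quad\bar B_t=0,\quad x_0=0.$$
Here $\Phi(I)=(1-\delta)I$. Thus $\rho=1-\delta$, and $\delta$ agrees with (2).

Following [1], draw $\nu_t\sim\mathcal N(0,I_m)$ and Wishart matrices $\bar U_t\sim\mathcal W_m(I_m,m)$ independently. Fix them and use $u_t\sim\mathcal N(\nu_t,\bar U_t)$.

**Theorem 5.** *There are absolute constants $C_1,C_2$ with the following property. Run MALS on the ring system with this design and $\ell=\lceil(n/\delta)^{C_1}\rceil$. With probability at least $0.9$ over the design and the data, its errors in $A,B,\tilde\Sigma_A,\tilde\Sigma_B$ are at most*
$$(n/\delta)^{C_2}\,2^{8\delta n/m}/\sqrt{n_r},$$
*provided that this quantity is at most one.*

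*Proof.* See Appendix E.

**Remark 3.** Theorem 2 applies to this experiment. With probability at least $0.99$ over the design, Theorem 3 also applies with $\kappa,\tau\le(n/\delta)^C$. This follows from the moment bound in Appendix E and from $s_{t+1}^2\ge\operatorname{tr}\bar U_t$, since $\mathbb P(\operatorname{tr}\bar U_t\le z)\le\sqrt z$. The order $\delta n/m$ of the exponent therefore cannot be increased in either theorem.

## V. Conclusions

Under Assumption 1, the averaging method of [1] pays a factor exponential in $\delta n/m$ in its asymptotic variance, and no open-loop design removes it. When $\kappa$ and $\tau$ are polynomially bounded, no other use of the averages avoids the exponential cost in rollouts. Retaining individual transitions does avoid it. We have not determined the best constant in the exponent, or whether Theorem 3 holds without the moment ratios. Singular state-noise covariances and feedback inputs are also outside our results.

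## Appendix A: Proof of Theorem 1

The case $\varepsilon=1$ is trivial. We may thus assume $k=\lfloor\delta n/(20m)\rfloor\ge1$, so $n\ge20m$.

Put $\Phi_0(X)=\Phi(X)-a\operatorname{tr}(X)I$. Decomposing $\Sigma_A-aI\succeq0$ gives $\Phi_0(X)=\sum_iM_iXM_i^\top$ with $M_1=A$. Any map $\Psi(X)=\sum_iN_iXN_i^\top$ preserves the semidefinite order and satisfies
$$\|\Psi\|\le\sum_i\|N_i\otimes N_i\|=\sum_i\|N_i\|^2=\operatorname{tr}\Psi(I). \tag{4}$$
This applies to all powers of $\Phi$ and $\Phi_0$.

*Step 1: a power of $\Phi_0$ is small.* For $z>\rho$, the matrix $W=\sum_{j\ge0}z^{-j-1}\Phi^j(I)$ satisfies
$$zW=(1+a\operatorname{tr}W)I+\Phi_0(W).$$
Iterating and taking traces gives
$$\sum_{j\ge0}z^{-j-1}\operatorname{tr}\Phi_0^j(I)\le\frac{\operatorname{tr}W}{1+a\operatorname{tr}W}<\frac1a.$$
Letting $z\downarrow\rho$ yields $\sum_{j\ge0}\rho^{-j}\operatorname{tr}\Phi_0^j(I)\le n/\delta$. The term $j=0$ equals $n$, and $\lfloor4/\delta\rfloor\ge4(1/\delta-1)$. Hence some $1\le j\le4/\delta$ satisfies
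$$\rho^{-j}\operatorname{tr}\Phi_0^j(I)\le n/4.$$
By (4), both $\|\rho^{-j}\Phi_0^j\|$ and $\|\rho^{-j/2}A^j\|^2$ are at most $n/4$.

*Step 2: most singular values decay.* Horn's inequality [9, Thm. 3.3.4] gives $\prod_{i\le p}\mathrm{sv}_i(T^k)\le\prod_{i\le p}\mathrm{sv}_i(T)^k$ for any square matrix $T$. By the arithmetic–geometric mean inequality, $\mathrm{sv}_p(T^k)\le(\|T\|^2/p)^{k/2}$. With $h=jk\le n/(5m)$, we obtain
$$\mathrm{sv}_{\lceil n^2/4\rceil}(\Phi_0^h)\le\rho^h2^{-k},\qquad\mathrm{sv}_{\lceil n/2\rceil}(A^h)^2\le\rho^h2^{-k}. \tag{5}$$

*Step 3: choice of directions.* Let $\mathcal F$ be the span of $I$, $X_0$, all matrices $BUB^\top+\tilde\Sigma_B(U)$ with $U$ symmetric, and all matrices $BZ+Z^\top B^\top$. By (3), $X_{t+1}-\Phi_0(X_t)\in\mathcal F$ for every design. Moreover,
$$\dim\mathcal F\le2+m(m+1)/2+mn\le1.15\,mn.$$

Choose a unit $Q$ orthogonal to $\sum_{i<h}\Phi_0^i(\mathcal F)$ and to the first $\lceil n^2/4\rceil-1$ left singular vectors of $\Phi_0^h$. This is possible because there are fewer than $0.48n^2$ constraints.

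Choose a unit $v$ orthogonal to the columns of $A^i[\mu_0\ B]$ for $i<h$, and to the first $\lceil n/2\rceil-1$ left singular vectors of $A^h$. There are fewer than $0.9n$ constraints.

For $t<h$, both $\langle Q,X_t\rangle$ and $v^\top\mu_t$ vanish. For $t\ge h$, they equal $\langle Q,\Phi_0^h(X_{t-h})\rangle$ and $v^\top A^h\mu_{t-h}$. By (5),
$$\max\{|\langle Q,X_t\rangle|,\ (v^\top\mu_t)^2\}\le2^{-k}\rho^h\operatorname{tr}X_{t-h}. \tag{6}$$

*Step 4: inputs cannot cancel the noise.* Independence gives
$$\operatorname{Cov}(x_{t+1})\succeq A\operatorname{Cov}(x_t)A^\top+\tilde\Sigma_A(X_t).$$
The right side dominates both $a\operatorname{tr}(X_t)I$ and $\Phi(\operatorname{Cov}x_t)$. Thus $X_t\succeq a\operatorname{tr}(X_{t-h})\Phi^{h-1}(I)$. By (4), $\operatorname{tr}\Phi^{h-1}(I)\ge\rho^{h-1}$, so $\rho^h\operatorname{tr}X_{t-h}\le(n/\delta)\operatorname{tr}X_t$. Substituting this in (6) finishes the proof. ∎

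## Appendix B: Proof of Theorem 2

We use the following facts here and in Appendices D and E. Let $p$ be a polynomial of degree at most two in a standard Gaussian vector $g$, with quadratic part $g^\top Hg$ and $H$ symmetric. Then
$$\operatorname{Var}p\ge2\|H\|^2,\qquad|p|_1\ge|p|_2/9,\qquad\mathbb P(|p|\ge|p|_2/2)\ge1/144. \tag{7}$$
The first bound follows from the Hermite expansion. The others follow from the hypercontractive bound $|p|_4\le3|p|_2$ [10, Ch. 5], by the Hölder and Paley–Zygmund inequalities.

Convergence to $W$ follows from the central limit theorem and the delta method. Consider the coordinate $f=\operatorname{tr}\hat\Sigma(Q)/\sqrt n$, which is a linear functional of $\hat\Sigma$ of unit norm. Its linearization at the true moments is the rollout average of a centered variable $\Lambda$, and $\mathbb E\|W\|^2\ge\operatorname{Var}\Lambda$.

The variable $\Lambda$ is a sum of quadratic polynomials in the individual states. Conditional expectation under (1) preserves quadratic polynomials. Backward substitution therefore gives
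$$\Lambda=\Lambda_0(x_0)+\sum_{t<\ell}\big(p_t(x_{t+1})-\mathbb E\{p_t(x_{t+1})\mid x_t\}\big),\qquad p_t(x)=h_t^\top x+x^\top H_tx.$$
The summands are orthogonal. Conditioning on everything except $G_t$ and using (7),
$$\operatorname{Var}\Lambda\ge2a^2\sum_{t<\ell}s_t^4\|H_t\|^2.$$

Now change the covariance of $\operatorname{vec}G_t$ to $I+\theta\,Q\otimes I$. This adds $\theta a\langle Q,\cdot\rangle I$ to $\tilde\Sigma_A$. Differentiate the value of $f$ on exact moments at $\theta=0$. Regularity and Theorem 1 give
$$a\sqrt n=\frac{d}{d\theta}\mathbb E_\theta\Lambda\Big|_{\theta=0}=a\sum_{t<\ell}\langle Q,X_t\rangle\operatorname{tr}H_t\le a\sqrt n\,\varepsilon\sum_{t<\ell}s_t^2\|H_t\|.$$
By Cauchy–Schwarz, $\operatorname{Var}\Lambda\ge2a^2/(\ell\varepsilon^2)$. The second inequality of the theorem follows from (2). ∎

## Appendix C: Proof of Theorem 3

We let one half of the rollouts conceal a change in the other half. Smoothing by part of a sum is a familiar device in limit theorems; see [11]. Here we need a smoothing coefficient that is polynomial in $n$ and $\kappa$ and has no further dependence on $\ell$.

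Move the time origin, if necessary, so that $s_0>0$. The states up to that time do not depend on $A$ or $\bar A_t$. Throughout, $K$ denotes quantities bounded by $(n\kappa\tau)^C$.

Reversing the sign of $G_i$ preserves the law of $x_t$. Taking half the difference of the two versions of $x_t$ gives
$$\sqrt a\,|\Pi_{t-i-1}g|_4\,q_i\le q_t,$$
where $g$ is an independent standard Gaussian vector. For a unit $e$, averaging over the component of $g$ orthogonal to $e$ shows that $|\Pi_jg|_4\ge|\Pi_je|_4$. Hence $\gamma_{t-i}q_i\le q_t$, and so $\tau\le\ell$.

The case $i=t-1$ also gives $\sigma q_{t-1}\le q_t$. Together with $\sigma s_{t-1}\le s_t$ and the definitions of $\kappa$ and $\tau$, this yields
$$q_t\le\kappa s_t,\qquad\sum_{i<t}\gamma_{t-i}^2q_i^2\le\tau q_t^2\qquad(0\le t\le\ell). \tag{8}$$

For one rollout, put $Y=(x_t/s_t,\ x_tx_t^\top/s_t^2)_{0\le t\le\ell}$. Its matrix components are regarded as elements of the space of symmetric matrices.

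**Lemma 1.** *Let $S$ be the sum of $N\ge C\kappa^4n$ independent copies of $Y$. For every deterministic $d=(d_t)$ with $d_0=0$,*
$$\mathrm{TV}(S+d,S)\le C\kappa^{10}n^{5/2}\frac{\|d\|}{\sqrt N}+\ell e^{-N/(16\kappa^4)}.$$

*Proof.* By the triangle inequality, we may treat even and odd times separately. Suppose that $d$ is supported on the times $\mathcal T\subset\{1,\dots,\ell\}$ of one parity. Let $\mathcal H$ be generated by all $\bar A',\bar B,u$ and all states at times outside $\mathcal T$. By the Markov property, the remaining states are independent given $\mathcal H$.

*Selecting rollouts.* Fix $t\in\mathcal T$. Let $\mathbb E_t$ condition on the history up to time $t-1$ and on $\bar A'_{t-1},\bar B_{t-1},u_{t-1}$. Under $\mathbb E_t$, the vectors $y_k=x_t^{(k)}/s_t$ are independent Gaussians $\mathcal N(m_k,\beta_k^2I)$, where $\beta_k^2=a\|x_{t-1}^{(k)}\|^2/s_t^2$. Select the indices $k$ for which
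$$\|x_{t-1}^{(k)}\|\ge s_{t-1}/2\qquad\text{and}\qquad\mathbb E_t\|y_k\|^2\le16\kappa^4.$$
The selection is $\mathcal H$-measurable, and selected indices satisfy $\beta_k^2\ge\beta^2:=1/(4\kappa^2n)$.

By (8) and the Paley–Zygmund and Markov inequalities, each index is selected with probability at least $9/(16\kappa^4)-1/(16\kappa^4)$. By Chernoff's bound, the number $J$ selected is at least $N/(4\kappa^4)$, except with probability $e^{-N/(16\kappa^4)}$. We work on this event, where we may assume $J\ge2n+32$.

*A vector field that shifts $S$.* Let $\Xi$ be the $J\times(n+1)$ matrix whose rows are $(1,y_k^\top)$ for the selected $k$. Write $d_t=(h,H)$ and set
$$P=(\Xi^\top\Xi)^{-1},\qquad\omega=\operatorname{tr}P,\qquad\Gamma=\begin{bmatrix}h^\top\\H/2\end{bmatrix},\qquad V=\Xi P\Gamma.$$
Let $v_k^\top$ be the rows of $V$. Since $\Xi^\top V=\Gamma$, moving each $y_k$ with velocity $v_k$ moves $S_t$ with velocity $d_t$.

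Index the columns of $\Xi$ from $0$. For $i\ge1$, $1/P_{ii}$ is the squared distance of column $i$ from the span of the others. It stochastically dominates $\beta^2\chi^2_{J-n}$, so $(\mathbb E_tP_{ii}^8)^{1/8}\le2/(\beta^2J)$.

Block inversion gives $P_{00}\le1/J+\|\bar y\|^2\sum_{i\ge1}P_{ii}$, where $\bar y$ is the mean of the selected vectors. This mean is Gaussian, with $\mathbb E_t\|\bar y\|^2\le16\kappa^4$. Hölder's inequality therefore gives
$$(\mathbb E_t\omega^4)^{1/4}\le C\kappa^6n^2/J. \tag{9}$$

The differential of $V$ is $(I-\Xi P\Xi^\top)(\mathrm d\Xi)P\Gamma-\Xi P(\mathrm d\Xi)^\top V$. Consequently, with $DV$ the Jacobian,
$$\|V\|^2\le\omega\|d_t\|^2,\quad\|DV\|^2\le CJ\omega^2\|d_t\|^2,\quad\|v_k\|^2\le\omega^2\|d_t\|^2(1+\|y_k\|^2). \tag{10}$$

*Its divergence.* Given $\mathcal H$, the density of $y_k$ is proportional to its Gaussian density times the next transition density $p(x_{t+1}^{(k)}\mid y_k)$. The latter factor is absent when $t=\ell$. Integration by parts along $V$ thus produces the weight $Z_t=Z_t'+Z_t''$, where
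$$Z_t'=\sum_k\frac{v_k^\top(y_k-m_k)}{\beta_k^2}-\operatorname{div}V,\qquad Z_t''=-\sum_kv_k^\top\nabla_{y_k}\log p(x_{t+1}^{(k)}\mid y_k).$$
The Gaussian divergence identity [12, §1.3] states that
$$\mathbb E_tZ_t'^2=\mathbb E_t\Big\{\sum_k\|v_k\|^2/\beta_k^2+\operatorname{tr}[(DV)^2]\Big\}.$$
By (9) and (10), this is at most $C\kappa^{12}n^4\|d_t\|^2/J$.

Now condition also on the states at time $t$ and on $\bar A_t',\bar B_t,u_t$. Then $x_{t+1}^{(k)}/s_t$ is Gaussian with covariance $a\|y_k\|^2I$ and mean $(A+\bar A_t'^{(k)})y_k$ plus a constant. The terms of $Z_t''$ are independent and centered. Their variances are the Gaussian Fisher informations
$$\frac{\|(A+\bar A_t'^{(k)})v_k\|^2}{a\|y_k\|^2}+\frac{2n(y_k^\top v_k)^2}{\|y_k\|^4}.$$
After averaging over $\bar A_t'$, each is at most $3n\kappa^2\|v_k\|^2/\|y_k\|^2$. Since $n\ge5$,
$$\mathbb E_t\|y_k\|^{-4}\le\frac{\beta^{-4}}{(n-2)(n-4)}\le C\kappa^4.$$
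Combining these bounds with (9), (10) and Cauchy–Schwarz,
$$\mathbb E_tZ_t^2\le C\kappa^{16}n^5\|d_t\|^2/J\le C\kappa^{20}n^5\|d_t\|^2/N. \tag{11}$$

The integration by parts is legitimate. Almost every coordinate line avoids $y_k=0$, and the other $J-1$ rows of $\Xi$ have full column rank. Along such a line, $V$ is smooth and bounded, and the density is smooth and vanishes at infinity. The estimates above also make each coordinate term integrable.

*Combining the times.* Let $\chi$ be the indicator that $J\ge N/(4\kappa^4)$ for every $t\in\mathcal T$. It is $\mathcal H$-measurable. For smooth $f$ with values in $[0,1]$ and bounded derivative, and for $0\le z\le1$,
$$\mathbb E\{\chi\,\partial_df(S+zd)\}=\mathbb E\Big\{\chi f(S+zd)\sum_{t\in\mathcal T}Z_t\Big\}.$$
Given $\mathcal H$, the $Z_t$ are independent and centered. By (11), the right side is at most $C\kappa^{10}n^{5/2}\|d\|/\sqrt N$ in absolute value. Integrate over $z$, add $\mathbb P(\chi=0)$, and take the supremum over $f$. Adding the bounds for the two parities proves the lemma. ∎

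We now construct the alternatives. Let $0<\theta\le1/(4n\kappa\tau)$. In (1), replace $G_t$ by $G_t^\circ$, where
$$\operatorname{vec}G_t^\circ=\operatorname{vec}R+(I+\Delta)^{1/2}\operatorname{vec}G_t.$$
The new nominal matrix is $A^\circ=A+\sqrt aR$. With $Q,v$ from Theorem 1 and $e_1$ the first coordinate vector, the two choices are
$$\text{(i)}\quad R=0,\qquad\Delta=\frac{\theta}{2\sqrt n}\,Q\otimes I;$$
$$\text{(ii)}\quad R=\frac{\theta\,e_1v^\top}{7n\kappa},\qquad a\Delta=\operatorname{vec}A\,(\operatorname{vec}A)^\top-\operatorname{vec}A^\circ(\operatorname{vec}A^\circ)^\top.$$
Since $\|A\|\le\sqrt n\,\kappa\sigma=n\kappa\sqrt a$, both satisfy $\|R\|+2\|\Delta\|\le\theta$. Hence $|G_t^\circ-G_t|_4\le\theta$. Also $I+\Delta\succeq I/2$, so Assumption 1 holds with $\sigma^2/2$. The parameter changes are
$$\text{(i)}\quad\|\tilde\Sigma_A^\circ-\tilde\Sigma_A\|=\frac{\sigma^2\theta}{2n},\qquad\text{(ii)}\quad\|A^\circ-A\|=\frac{\sigma\theta}{7n^{3/2}\kappa}. \tag{12}$$
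Drive the original and alternative systems with the same randomness, and define $Y^\circ$ using the original scales $s_t$.

**Lemma 2.** *Both alternatives satisfy $s_t/2\le s_t^\circ\le2s_t$, $\kappa^\circ\le6\kappa$, and*
$$|Y^\circ-Y|_2\le K\theta\sqrt\ell,\qquad\|\mathbb EY^\circ-\mathbb EY\|\le K\theta\sqrt{\varepsilon\ell}.$$

*Proof.* We have
$$x_{t+1}^\circ-x_{t+1}=(A+\bar A_t)(x_t^\circ-x_t)+\sqrt a\,(G_t^\circ-G_t)x_t^\circ.$$
By independence and induction,
$$|x_t^\circ-x_t|_4\le\theta\sum_{i<t}\gamma_{t-i}|x_i^\circ|_4\le2\theta\tau q_t\le s_t/2.$$
This gives the bounds on $s_t^\circ$ and, by (8) and Hölder's inequality, on $|Y^\circ-Y|_2$. It also gives $q_{t+1}^\circ\le4\kappa\sigma s_t^\circ$. Since $|(A^\circ+\bar A_t^\circ)e|_4\le2\kappa\sigma$ for unit $e$, we get $\kappa^\circ\le4\sqrt2\,\kappa\le6\kappa$.

It remains to bound the difference of expectations. Write
$$X_{i+1}^\circ-X_{i+1}=\Phi(X_i^\circ-X_i)+W_i,\qquad b=\max_t\frac{\|X_t^\circ-X_t\|}{q_t^2}.$$
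The spectral decomposition of a symmetric $W$ gives $\|\Phi^{j-1}(W)\|\le\gamma_j^2\|W\|_*/a$. By (8),
$$b\le\frac\tau a\max_i\frac{\|W_i\|_*}{q_i^2}. \tag{13}$$

In case (i), the means agree and $W_i=a\theta\langle Q,X_i^\circ\rangle I/(2\sqrt n)$. Theorem 1 and (13) give $b\le\frac12\sqrt n\,\theta\tau(\varepsilon+b)$. Hence $b\le\sqrt n\,\theta\tau\varepsilon$.

In case (ii), $\mu_t^\circ-\mu_t=\sqrt a\sum_{i<t}A^{t-i-1}R\mu_i^\circ$. Put $b'=\max_t\|\mu_t^\circ-\mu_t\|/q_t$. Since $\sqrt a\,\|A^{j-1}e_1\|\le\gamma_j$, Theorem 1 gives $b'\le\theta\tau(\sqrt\varepsilon+b')$. Hence $b'\le2\theta\tau\sqrt\varepsilon$.

The choice of $\Delta$ in (ii) leaves $\Phi$ unchanged. By (3), $W_i$ is therefore $(\mu_{i+1}^\circ-\mu_{i+1})(B\nu_i)^\top$ plus its transpose. We have $q_{i+1}\le\kappa\sigma q_i$ and $\|B\nu_i\|\le\|\mu_{i+1}\|+\|A\mu_i\|\le2\kappa\sigma q_i$. Thus (13) gives $b\le4n\kappa^2\tau b'$.

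In both cases the claim follows from (8) and $\varepsilon\le\sqrt\varepsilon$. ∎

*Proof of Theorem 3.* First suppose that $n_r\ge C\kappa^4(n+\log(2\ell))$, with $C$ sufficiently large. Split the rollouts into two groups whose sizes differ by at most one. Let $S_1,S_2$ be their sums of $Y$, and let $S_1^\circ,S_2^\circ$ be the coupled sums. By Lemma 2 and independence across rollouts,
$$\mathbb E\|S_j^\circ-S_j\|\le K\theta\sqrt\ell\,(\sqrt{n_r}+n_r\sqrt\varepsilon).$$

Condition on $(S_2,S_2^\circ)$ and apply Lemma 1 to $S_1$. This compares $S_1+S_2$ with $S_1+S_2^\circ$. Next condition on $(S_1,S_1^\circ)$ and apply Lemma 1, for the alternative system, to $S_2^\circ$. This compares $S_1+S_2^\circ$ with $S_1^\circ+S_2^\circ$, and the change of scales costs only a constant factor. Together,
$$\mathrm{TV}(S_1+S_2,\ S_1^\circ+S_2^\circ)\le K\theta\sqrt{\ell(1+\varepsilon n_r)}+1/4.$$

For smaller $n_r$, compare the noise matrices directly. The relative entropy of $G_t^\circ$ with respect to $G_t$ is
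$$\tfrac12\big(\|R\|^2+\operatorname{tr}\Delta-\log\det(I+\Delta)\big)\le\theta^2/2.$$
Data processing and Pinsker's inequality bound the total variation by $\theta\sqrt{n_r\ell}/2\le K\theta\sqrt{\ell\log(2\ell)}$.

Take $\theta=(n\kappa\tau)^{-C}/\sqrt{\ell\log(2\ell)(1+\varepsilon n_r)}$ with $C$ large. The total variation is then at most $1/2$ in both cases. Equation (12) gives the stated separations after enlarging the constant in $\eta$.

Finally, the events that an estimate lies at distance less than half the separation from each of the two parameters are disjoint. The two failure probabilities therefore sum to at least $1/2$. ∎

## Appendix D: Proof of Theorem 4

By Assumption 1, $x_t\ne0$ almost surely for all $t\ge1$. Order the $T=n_r\lfloor\ell/3\rfloor$ pairs by rollout and then by time.

For a pair taken at time $t$, we have $u_{t-1}=u_t=0$. Condition on the history up to $x_{t-1}$ and put $z=x_t/\|x_{t-1}\|$. Then $|z|_4\le\kappa_0\sigma$. Given also $\bar A_{t-1}'$, the vector $z$ is Gaussian with covariance $aI$. For symmetric $H$ with $\|H\|=1$, Cauchy–Schwarz and (7) give the conditional bound
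$$\mathbb E(e_i^\top He_i)^2\ge\frac{(\mathbb E|z^\top Hz|)^2}{\mathbb E\|z\|^4}\ge\lambda:=\frac2{81n^2\kappa_0^4}.$$

The Gram operator of the features $e_ie_i^\top$ differs from the sum of its conditional means by a martingale with mean squared norm at most $T$. If $T\ge C/\lambda^2$, it therefore dominates $(\lambda T/2)I$ with probability at least $0.99$. On this event $\sum_ie_ie_i^\top$ also dominates $(\lambda T/2)I$, since $(w^\top e_i)^2\ge(w^\top e_i)^4$ for unit $w$.

The residuals $y_i-Ae_i$ and $y_iy_i^\top-\Phi(e_ie_i^\top)$ are centered given the history up to $x_t$. Their mean squared norms are at most $\kappa_0^2\sigma^2$ and $\kappa_0^4\sigma^4$. The normal equations, martingale orthogonality and Markov's inequality give, with overall probability at least $0.9$,
$$\|\hat A-A\|\le\frac{C\kappa_0\sigma}{\lambda\sqrt T},\qquad\|\hat\Phi-\Phi\|\le\frac{C\kappa_0^2\sigma^2}{\lambda\sqrt T}.$$
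The result follows from $\|A\|\le\sqrt n\,\kappa_0\sigma$ and
$$\|\hat A\otimes\hat A-A\otimes A\|\le\|\hat A-A\|\,(2\|A\|+\|\hat A-A\|).\qquad∎$$

## Appendix E: Proof of Theorem 5

Here $K$ denotes quantities bounded by $(n/\delta)^C$. For a unit $e$,
$$\mathbb E\|(A+\bar A_t)e\|^4=\rho^2+\frac{4(1-\delta)^2\sigma^2+2\sigma^4}{n}\le\rho^2\Big(1+\frac{4\delta}n\Big)\le1-\delta.$$
Thus $|x_t|_4$ and $|u_t|_4$ are at most $K$, uniformly in $t$, when the expectation includes the design.

*Excitation in one window.* Fix $t\ge L$. Stack $w=(\nu_{t-1},\dots,\nu_{t-L})$ and let $\Lambda=\operatorname{diag}((1-\delta)^jI_m)_{0\le j<L}$. Condition on all earlier $\nu_i$ and on all $\bar U_i$. Then $\mu_t$ equals $\Lambda w$ plus a constant, and $X_t$ is a quadratic polynomial in $w$.

The homogeneous quadratic part of $X_t$ is found by setting $x_{t-L}=0$ and $\bar U_i=0$. In that case $\operatorname{Cov}(x_i)=c_iI$, where $c_{i+1}=\rho c_i+a\|\mu_i\|^2$. The inputs in the window occupy distinct blocks, so $c_t=(\Lambda w)^\top D\Lambda w$ for a diagonal $D\succeq0$. For any symmetric $H$, the quadratic part of $\langle H,X_t\rangle$ is therefore
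$$w^\top\Lambda H'\Lambda w,\qquad H'=H+(\operatorname{tr}H)D.$$
Since $\operatorname{tr}H'=(1+\operatorname{tr}D)\operatorname{tr}H$, we have $\|(\operatorname{tr}H)D\|\le|\operatorname{tr}H'|\le\sqrt n\,\|H'\|$. Hence $\|H\|\le2\sqrt n\,\|H'\|$. Using $1-\delta\ge4^{-\delta}$,
$$\|\Lambda H'\Lambda\|\ge2\lambda\|H\|,\qquad\lambda:=\frac{2^{-4\delta L}}{4\sqrt n}.$$

Also $U_t=\bar U_t+\nu_t\nu_t^\top$, and $\nu_t$ is independent of $w$. It follows that every unit linear functional of $(X_t,U_t)$, or of $(\mu_t,\nu_t)$, has conditional $L^2$ norm at least $2\lambda$. By (7), its absolute value is at least $\lambda$ with conditional probability at least $1/144$.

*Excitation in all directions.* Let $\mathbf Z$ and $\mathbf D$ have columns $(\mu_t,\nu_t)$ and $(X_t,U_t)$, for $t<\ell$. With probability at least $0.99$, both have norm at most $R_0=K\sqrt\ell$.

Take $\lambda/(2R_0)$-nets of the two spheres of unit functionals, each of size at most $(6R_0/\lambda)^{2n^2}$. There are $\lfloor\ell/(L+1)\rfloor$ disjoint windows. A given net point has absolute value below $\lambda$ at the end of every window with probability at most $(143/144)^{\lfloor\ell/(L+1)\rfloor}$.

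The logarithms of the net sizes are at most $Cn^2(n+\log(\ell/\delta))$. For $C_1$ large, a union bound therefore shows that both matrices have full row rank and least singular value at least $\lambda/2$, with probability at least $0.98$.

*Least squares.* By Markov's inequality, all sample moments together differ from the true moments by at most $\zeta=K/\sqrt{n_r}$, with probability at least $0.99$. For $C_2$ large, the proviso of the theorem ensures $\zeta\le\lambda/4$. The empirical regressors then have least singular value at least $\lambda/4$.

At the true parameters, the first regression has residual at most $K\zeta$. Its error is thus at most $K\zeta/\lambda$, which is at most one by the proviso. After substitution, the second regression has residual at most $K\zeta/\lambda$ at the true covariances. Its error is at most
$$K\zeta/\lambda^2\le(n/\delta)^{C_2}\,2^{8\delta n/m}/\sqrt{n_r}.\qquad∎$$
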